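\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\IK}{\mathbb{K}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title[When is logarithmic oversampling needed?]{When does stable least squares approximation\\ from random points need\\ logarithmic oversampling?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
General worst-case bounds for $L_2$-approximation from $n$ i.i.d.\ points lose a factor $\ln(n)$ in the number of points. For algorithms that are stable under noise, we determine when this loss really occurs. Consider any separable reproducing kernel Hilbert space embedded into $L_2$, any positive sampling density, and noise measured in the weighted norm of the least squares method. We identify the best error constant that holds with probability $1-n^{-c}$, up to an additive $\eps$ in its reciprocal and a factor $L(\eps,c)$ in $n$. The sample is as good as knowing the function everywhere outside two sets: the set where the inverse Christoffel function exceeds $n$ times the density, and one worst possible hole of probability $\ln(n)/n$.

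For square-summable approximation numbers $a_j$ and the density of Krieg and Ullrich, it follows that regularized least squares with $O(k)$ i.i.d.\ points has squared worst-case error $O\big(\frac1k\sum_{j\ge k/2}a_j^2\big)$ with high probability, provided that the span of the first $k$ eigenfunctions obeys an uncertainty inequality on sets of probability $\ln(k)/k$. The main tool is a new bound for the lower tail of sample covariance matrices that needs no moments beyond the second.
\end{abstract}

\maketitle

Let $(D,\mathcal A,\mu)$ be a measure space and let $H$ be a separable reproducing kernel Hilbert space of functions $D\to\IK$, where $\IK\in\{\mathbb R,\mathbb C\}$. We assume that $H$ is continuously and injectively embedded into $L_2=L_2(D,\mathcal A,\mu)$. We want to recover functions from $H$ in the norm of $L_2$ from their values at independent random points. The points are drawn once and have to serve all $f\in H$ simultaneously.

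Suppose for the moment that $H$ is infinite-dimensional and that the \emph{approximation numbers} $a_0\ge a_1\ge\dots$ of the embedding are square-summable. Then $H$ has an orthogonal basis $b_1,b_2,\dots$ that is orthonormal in $L_2$ and satisfies $\|b_{j+1}\|_H=1/a_j$. Put $V_k={\rm span}\{b_1,\dots,b_k\}$ and
\[
\varrho_k\,=\,\frac12\left(\frac1k\sum_{j<k}|b_{j+1}|^2+\frac{\sum_{j\ge k}a_j^2\,|b_{j+1}|^2}{\sum_{j\ge k}a_j^2}\right).
\]
This density was introduced by Krieg and Ullrich \cite{KU21}. Our starting point is the following result of Ullrich.

\begin{thm}[\cite{U20}]\label{thm:old}
Let $c>0$ and $k=2\lfloor n/(2^8(2+c)\ln(n))\rfloor\ge2$. Draw $n$ independent points with $\mu$-density $\varrho_k$. With probability at least $1-8n^{-c}$, the least squares fit from $V_k$ with weights $1/\varrho_k$ has squared $L_2$-error at most $\frac4k\sum_{j\ge k/2}a_j^2$ on the whole unit ball of $H$.
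\end{thm}

It is now known that $O(k)$ well-chosen points give an error of this order, see \cite{NSU22,DKU23} and the constructive proof in \cite{CDKU26}. For independent samples the answer depends on the problem. The logarithm is needed for classical Sobolev spaces \cite{KS24}, but not for Gaussian measurements \cite{HKNPU21}. Sonnleitner and Ullrich \cite[Section~4]{SU23} point out that it is not understood what distinguishes the settings in which it can be removed. See \cite{KU26} for a recent survey.

We give a necessary and sufficient condition for algorithms that are stable under noise. It covers every space and every density, at the confidence level $1-n^{-c}$ of Theorem~\ref{thm:old}.

\smallskip

We first describe the method. No decay of $(a_j)$ is assumed here. Fix any probability density $\varrho>0$ with respect to $\mu$, write $d\nu=\varrho\,d\mu$, and let $x_1,\dots,x_n$ be i.i.d.\ with law $\nu$. (Points at which all of $H$ vanishes can be discarded, so $\varrho_k$ is admissible.) Fix a target accuracy $r>0$. If $\dim H<\infty$, we also allow $r=0$. Set
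\[
\|f\|_n^2\,=\,\frac1n\sum_{i=1}^n\frac{|f(x_i)|^2}{\varrho(x_i)},
\]
and let $\alpha_n$ be the largest $\alpha\in[0,1]$ such that
\begin{equation}\label{eq:alphan}
\alpha\,\|f\|_{L_2}^2\,\le\,\|f\|_n^2+r^2\|f\|_H^2\qquad\text{for all }f\in H.
\end{equation}
For data $y\in\IK^n$ we use the regularized least squares algorithm
\[
A_n(y)\,=\,\underset{g\in H}{\rm argmin}\ \ \frac1n\sum_{i=1}^n\frac{|g(x_i)-y_i|^2}{\varrho(x_i)}+r^2\|g\|_H^2 .
\]
As we recall in the proof, if $\alpha_n>0$, then all $f\in H$ and $y\in\IK^n$ satisfy
\begin{equation}\label{eq:error}
\|f-A_n(y)\|_{L_2}^2\,\le\,\frac1{\alpha_n}\left(r^2\|f\|_H^2+\frac1n\sum_{i=1}^n\frac{|f(x_i)-y_i|^2}{\varrho(x_i)}\right).
\end{equation}
Moreover, no map $\IK^n\to L_2$ satisfies \eqref{eq:error} with a constant in $[1,1/\alpha_n)$. So the points allow \emph{stable recovery with accuracy of order $r$} exactly when $\alpha_n$ is bounded away from zero.

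We compare $\alpha_n$ with a deterministic quantity. Let
\[
\chi(x)\,=\,\sup_{f\in H\setminus\{0\}}\frac{|f(x)|^2}{\|f\|_{L_2}^2+r^2\|f\|_H^2},
\qquad D_K\,=\,\{x\in D\colon \chi(x)\le K\varrho(x)\}.
\]
The function $\chi$ is the regularized inverse Christoffel function, see \cite{B17,CM17}. For $K\in[1,\infty]$ and $h\in(0,1]$, let $\alpha(K,h)$ be the largest $\alpha\in[0,1]$ such that
\begin{equation}\label{eq:hole}
\alpha\,\|f\|_{L_2}^2\,\le\,\int_{D_K\setminus S}|f|^2\,d\mu+r^2\|f\|_H^2
\end{equation}
for all $f\in H$ and all $S\in\mathcal A$ with $\nu(S)\le h$. This is an uncertainty inequality: a smooth function must not hide in the union of $D\setminus D_K$ and a small hole $S$.

The main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $H$, $\varrho$ and $r$ as above, all $n\ge2$, $\eps,\delta\in(0,1)$, $K\in[1,\infty]$ and $h\in(0,1]$, the following holds.
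\begin{itemize}
\item[(a)] If $\displaystyle n\ge C\Big(\frac{K}{\eps^2}+\frac{\ln(n/\delta)}{\eps^3\,h}\Big)$, then
$\ \IP\big(\alpha_n\ge\alpha(K,h)-\eps\big)\ge1-\delta$.
\smallskip
\item[(b)] If $\displaystyle K\ge\frac{Cn}{\eps^2}$ and $\displaystyle h\le\frac{\eps}{40}$, then
$\ \displaystyle\IP\big(\alpha_n\le\alpha(K,h)+\eps\big)\ge\frac{\eps}{10}\,e^{-2hn}$.
\end{itemize}
\smallskip
In particular, let $c>0$ and let $q_n$ be the largest number with $\IP(\alpha_n\ge q_n)\ge1-n^{-c}$. There are $L$ and $n_0$, depending only on $\eps$ and $c$, such that for $n\ge n_0$
\begin{equation}\label{eq:quantile}
\alpha^*(n/L)-\eps\,\le\,q_n\,\le\,\alpha^*(Ln)+\eps,
\qquad\text{where}\quad\alpha^*(m)=\alpha\Big(m,\frac{\ln(m)}{m}\Big).
\end{equation}
\end{thm}

Thus there are only two obstacles to stable recovery with high probability: points where $\chi/\varrho$ is too large, and a single hole in the sample. The main point is that the two terms in (a) are added. The logarithm multiplies $1/h$, and not the effective dimension $K$.

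The theorem has two limitations. Because of the additive $\eps$, it does not give the rate at which $\alpha_n$ tends to zero in unstable situations. Also, (b) is a lower bound for stable recovery only. We claim no converse for unstable algorithms with exact data.

In the setting of Theorem~\ref{thm:old}, it is enough to check the uncertainty inequality on the finite-dimensional space $V_k$.

\begin{cor}\label{cor:error}
Let $\dim H=\infty$, $(a_j)\in\ell_2$ and $k\in\IN$. Choose $\varrho=\varrho_k$ and $r^2=\max\{a_k^2,\frac1k\sum_{j\ge k}a_j^2\}$. Then $\chi\le2k\varrho$. Assume that $\gamma,h\in(0,1]$ satisfy
\begin{equation}\label{eq:head}
\int_{D\setminus S}|g|^2\,d\mu\,\ge\,\gamma\,\|g\|_{L_2}^2\qquad\text{whenever }g\in V_k\text{ and }\nu(S)\le h.
\end{equation}
If $\delta\in(0,1)$ and $n\ge C'\gamma^{-3}\big(k+h^{-1}\ln(n/\delta)\big)$, where $C'$ is an absolute constant, then with probability at least $1-\delta$
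\[
\sup_{\|f\|_H\le1}\big\|f-A_n\big(f(x_1),\dots,f(x_n)\big)\big\|_{L_2}^2\,\le\,\frac{8}{\gamma k}\sum_{j\ge k/2}a_j^2 .
\]
\end{cor}

Since $|g|^2\le2k\varrho_k\|g\|_{L_2}^2$ for $g\in V_k$, condition \eqref{eq:head} always holds with $\gamma=1/2$ and $h=1/(4k)$. This gives back the bound of Theorem~\ref{thm:old}, up to constants, for the regularized algorithm. If \eqref{eq:head} holds with fixed $\gamma$ and $h\asymp\ln(k)/k$, then $O(k)$ independent points achieve the bound of \cite{DKU23} without any subsampling. The next result shows that $\ln(k)/k$ is the right scale.

We call a setting $(H,\varrho,r)$ \emph{translation invariant} if $D$ is a compact metrizable abelian group with Haar probability measure $\mu$, if $\varrho=1$, and if translations act as isometries of $H$.

\begin{cor}\label{cor:iff}
For each $k\in\IN$ let a setting $(H,\varrho,r)$ with $\chi\le2k\varrho$ be given, for instance that of Corollary~\ref{cor:error}. The following are equivalent, where each inequality is required for all large $k$.
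\begin{itemize}
\item[(i)] There is $\gamma>0$ with $\alpha(\infty,\gamma\ln(k)/k)\ge\gamma$.
\item[(ii)] There is $\gamma>0$ such that for every $c>0$ there is $L\in\IN$ with $\IP(\alpha_{Lk}\ge\gamma)\ge1-k^{-c}$.
\item[(iii)] There are $\gamma,c>0$ and $L\in\IN$ with $\IP(\alpha_{Lk}\ge\gamma)\ge1-k^{-c}$.
\end{itemize}
If all settings are translation invariant, these are also equivalent to:
\begin{itemize}
\item[(iv)] There are $\gamma>0$ and $L\in\IN$ with $\IP(\alpha_{Lk}\ge\gamma)\ge\gamma$.
\end{itemize}
\end{cor}

For $r=0$ and $\dim H=k$, the method is the usual weighted least squares algorithm, and $\alpha_n$ is the smallest eigenvalue, capped at $1$, of the sample covariance matrix of an isotropic random vector. Every isotropic distribution on $\IK^k$ arises in this way, by taking for $H$ the linear functionals. So Theorem~\ref{thm:main} is also a two-sided estimate for this eigenvalue under no assumption besides isotropy.

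The closest earlier results that we know are sufficient conditions. If $\chi\le K\varrho$, the inequalities of Rudelson \cite{R99}, Oliveira \cite{O10} and Tropp \cite{T12} require $n\gtrsim K\ln(k)$. The bounds in \cite{SV13,KM15,O16} have no logarithm, but they multiply the dimension by a moment or small-ball constant, which is large for most function spaces. The use of estimates that survive the removal of a few large values also appears in \cite{M21}. Tropp \cite{T25} compares the smallest eigenvalue with that of a Gaussian matrix built from fourth moments. Here are two examples with $r=0$ and $\varrho=1$.

\smallskip
\noindent\emph{Arbitrary frequencies.} Let $H$ consist of the trigonometric polynomials on $[0,1]^s$ with frequencies in a set $\Lambda\subset\mathbb Z^s$ of size $k$, so that $\chi=k$. Let $E\le k^3$ be the number of solutions of $\lambda_1+\lambda_2=\lambda_3+\lambda_4$ in $\Lambda$. The Dirichlet kernel of $\Lambda$ has $L_4$-norm $E^{1/4}$. Schur's test on $S\times S$ and H\"older's inequality give $\int_S|f|^2\,d\mu\le\mu(S)^{3/4}E^{1/4}\|f\|_{L_2}^2$. Hence $\alpha(k,E^{-1/3}/8)\ge3/4$, and
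\[
n\,\gtrsim\,k+E^{1/3}\ln(n/\delta)
\]
points give $\alpha_n\ge1/2$ with probability at least $1-\delta$. So $O(k)$ points suffice for all frequency sets with $E\lesssim(k/\ln(k))^3$. Through Corollary~\ref{cor:error}, this extends to every translation invariant space with $(a_j)\in\ell_2$ whose leading $k$ frequencies have this property.

\smallskip
\noindent\emph{Moments do not decide.} On $[0,1]\times\{\pm1\}^m$ with the uniform measure, consider the real span of the orthonormal functions $(\sqrt m\,\mathbf 1_{I_j}(t)+\sigma_j)/\sqrt2$, where $I_1,\dots,I_m$ are disjoint intervals of length $1/m$ and $\sigma_j$ is the $j$-th sign. By symmetry and the Paley--Zygmund inequality, every normalized $f$ in this span satisfies $f^2\ge1/4$ with probability at least $1/24$. Let $H$ be the direct sum of $k/m$ copies on disjoint domains of mass $m/k$. Then $\chi\le2k$ and $\alpha(2k,m/(48k))\ge1/192$. For $m\asymp\ln(k)$, we see that $O(k)$ points suffice. Yet the normalized basis functions have $L_p$-norms of the largest possible order $k^{1/2-1/p}$ for every $p>2$, and they vanish outside sets of measure $m/k$.

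\section*{The Proof}

We begin with \eqref{eq:error}, which is standard. Let $F$ be the functional minimized by $g=A_n(y)$. As $F$ is quadratic,
\[
F(f)\,=\,F(g)+\|f-g\|_n^2+r^2\|f-g\|_H^2\,\ge\,\alpha_n\|f-g\|_{L_2}^2 .
\]
Conversely, suppose that some map satisfies \eqref{eq:error} with a constant $B\ge1$ in place of $1/\alpha_n$. Take $y=0$ and the two functions $\pm f$. The parallelogram law gives \eqref{eq:alphan} with $\alpha=1/B$.

Next we pass to random vectors. Let $X$ be a measurable map from a probability space $(D,\nu)$ into a separable Hilbert space, with
\[
\IE|\ip fX|^2\,\le\,\|f\|^2\qquad\text{for all }f.
\]
Put $X_i=X(x_i)$, and let $Q$ be a self-adjoint operator with $\|Q\|\le1$. Define
\begin{align*}
\Delta_n\,&=\,\sup_{\|f\|\le1}\Big(\ip{Qf}f-\frac1n\sum_{i=1}^n|\ip f{X_i}|^2\Big),\\
\Delta(K,h)\,&=\,\sup_{\nu(S)\le h}\ \sup_{\|f\|\le1}\Big(\ip{Qf}f-\int_{\{\|X\|^2\le K\}\setminus S}|\ip fX|^2\,d\nu\Big).
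\end{align*}
Both numbers lie in $[0,1]$. We will prove two claims, for the same range of parameters as in Theorem~\ref{thm:main} and with an absolute constant $C_0$.

\medskip
\noindent{\bf Claim 1:} If $n\ge C_0\big(\eps^{-2}K+\eps^{-3}h^{-1}\ln(n/\delta)\big)$, then
\[
\IP\big(\Delta_n\le\Delta(K,h)+\eps\big)\,\ge\,1-\delta .
\]

\noindent{\bf Claim 2:} If $K\ge10^4\eps^{-2}n$ and $h\le\eps/8$, then
\[
\IP\big(\Delta_n\ge\Delta(K,h)-\eps\big)\,\ge\,\frac\eps2\,e^{-2hn}.
\]

Let us see how they imply Theorem~\ref{thm:main}. Equip $H$ with the norm given by $\|f\|^2=\|f\|_{L_2}^2+r^2\|f\|_H^2$, and let $X(x)$ represent the functional $f\mapsto f(x)/\sqrt{\varrho(x)}$. Then $\|X\|^2=\chi/\varrho$ and $\IE|\ip fX|^2=\|f\|_{L_2}^2$. For $t\in[0,1]$ define $Q_t$ by
\[
\ip{Q_tf}f\,=\,t\|f\|_{L_2}^2-r^2\|f\|_H^2,
\]
so that $\|Q_t\|\le1$. Write $\alpha=\alpha(K,h)$.

For (a), take $Q=Q_\alpha$, which has $\Delta(K,h)=0$. By Claim~1 with $\eps/2$, we have with probability at least $1-\delta$ that
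\[
(\alpha-\eps/2)\|f\|_{L_2}^2\,\le\,\|f\|_n^2+(1+\eps/2)\,r^2\|f\|_H^2\qquad\text{for all }f\in H.
\]
Hence $\alpha_n\ge(\alpha-\eps/2)/(1+\eps/2)\ge\alpha-\eps$.

For (b), we may assume $\alpha+\eps<1$, and we take $Q=Q_{\alpha+\eps}$. There are $S$ and $f$ with $\nu(S)\le h$ and $\|f\|=1$ that violate \eqref{eq:hole} with the constant $\alpha+\eps/2$. In particular $r^2\|f\|_H^2\le\|f\|_{L_2}^2$. So $\|f\|_{L_2}^2\ge1/2$, and $\Delta(K,h)\ge\eps/4$. By Claim~2 with $\eps/5$, we have $\Delta_n>0$ with probability at least $\frac\eps{10}e^{-2hn}$. On this event $\alpha_n<\alpha+\eps$.

For \eqref{eq:quantile}, let $n\ge L^2$. If $m=n/L$, then $\ln(m)/m\ge L\ln(n)/(2n)$, and (a) applies with $K=m$ and $\delta=n^{-c}$ once $L=L(\eps,c)$ is large. If $m=Ln$, then $\ln(m)/m\le2\ln(n)/(Ln)$. For $L\ge\max\{8/c,C\eps^{-2}\}$ and large $n$, part (b) applies with $K=m$ and gives a probability of at least $\frac{\eps}{10}n^{-c/2}>n^{-c}$. This proves \eqref{eq:quantile}.

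\medskip

Claim~1 rests on the following inequality. We write $\lambda_{\max}$ for the largest eigenvalue and use the semidefinite order for Hermitian matrices.

\begin{prop}\label{prop}
Let $K,\kappa\ge1$ and $0<\eps\le1/2$. Let $X$ be a random vector in $\IK^d$ with $\|X\|^2\le K$ and $\IE XX^*\le I$, and let $X_1,X_2,\dots$ be independent copies. Let $Q$ be a Hermitian matrix with $\|Q\|\le2$ and
\begin{equation}\label{eq:trunc}
\IE\min\big\{|X^*f|^2,\ \kappa\|f\|^2\big\}\,\ge\,f^*Qf\qquad\text{for all }f\in\IK^d .
\end{equation}
If $n\ge K/\eps^2$, then
\[
\IP\left(\lambda_{\max}\Big(Q-\frac1n\sum_{i=1}^nX_iX_i^*\Big)\ge13\eps\right)\,\le\,d\,\exp\Big(-\frac{\eps^3n}{\kappa}\Big).
\]
\end{prop}

The usual approach \cite{AW02,O10,T12} estimates $\IE\tr e^{\theta Z}$ for $Z=\sum_i(Q-X_iX_i^*)$. Since a summand can have norm $K$, it is restricted to $\theta\lesssim1/K$, and this causes the logarithm. We let an auxiliary matrix $M$ absorb each summand. The summand is then felt only through a family of scalars $s_y(M)$. These can be truncated one at a time, which allows $\theta\asymp1/\kappa$.

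Without the constraint on $\|f\|$, the expression $M+T(M)$ below is the one in Lehner's formula for the spectral edge of a semicircular operator \cite{L99}, see also \cite{BBH23}. Potentials derived from that formula were used by Kathuria \cite{K26} to construct signings in matrix discrepancy. The constraint is what makes the truncation possible here.

\begin{proof}[{\bf Proof of Proposition~\ref{prop}}]
Let $Y$ be an independent copy of $X$, and put
\[
\omega=\sqrt K/\eps,\qquad\theta=\eps^2/\kappa .
\]
Note that \eqref{eq:trunc} implies $Q\le\IE XX^*\le I$.

\smallskip\noindent\emph{Step 1: The potential.}
For a positive definite matrix $M$ and $y\in\IK^d$, let
\[
s_y(M)\,=\,\max\big\{2\omega\,{\rm Re}(f^*y)-f^*Mf\colon\ \|f\|^2\le1/\eps\big\}\,\ge\,0 .
\]
By strict concavity, the maximizer $f_y$ is unique and depends continuously on $(y,M)$. Hence the derivative of $s_y$ at $M$ in a Hermitian direction $N$ is $-f_y^*Nf_y$. Also, $s_y$ is Lipschitz in $M$ with constant $1/\eps$.

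Let $x\in\IK^d$, and let $f=f_y+u$ satisfy $\|f\|^2\le1/\eps$. Expanding around $f_y$, where the first-order term is non-positive, we get
\[
2\omega\,{\rm Re}(f^*y)-f^*(M+xx^*)f\,\le\,s_y(M)-u^*Mu-|x^*f|^2 .
\]
The Cauchy--Schwarz inequality, applied to $x^*f_y=x^*f-x^*u$, gives
\[
|x^*f_y|^2\,\le\,(1+x^*M^{-1}x)\,\big(|x^*f|^2+u^*Mu\big).
\]
Therefore
\begin{equation}\label{eq:gain}
s_y(M+xx^*)\,\le\,s_y(M)-\frac{|x^*f_y|^2}{1+x^*M^{-1}x}.
\end{equation}

Now let $T(M)=\IE\big[s_Y(M)\,YY^*\big]\ge0$. For Hermitian $Z$, define
\[
\Psi(Z)\,=\,\min_{M\ge\eps\omega I}\ \tr\exp\big(\theta\,(Z+M+T(M))\big).
\]
The minimum is attained, because the function is continuous and tends to infinity with $\|M\|$. The trace of the exponential is monotone in the semidefinite order. So $\ln\Psi$ is Lipschitz, and
\begin{equation}\label{eq:ends}
\Psi(Z)\,\ge\,e^{\theta\lambda_{\max}(Z)},\qquad\Psi(0)\,\le\,d\,e^{2\theta K/\eps}.
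\end{equation}
For the second bound take $M=(K/\eps)I$. It is admissible since $K/\eps\ge\sqrt K$, and $s_Y(M)\le\omega^2Y^*M^{-1}Y\le K/\eps$.

We will show that every Hermitian $Z$ satisfies
\begin{equation}\label{eq:step}
\IE\,\Psi(Z+Q-XX^*)\,\le\,e^{10\eps\theta}\,\Psi(Z).
\end{equation}
Applying this $n$ times and using \eqref{eq:ends} and $K/\eps\le\eps n$, we obtain
\[
\IE\exp\Big(\theta\lambda_{\max}\Big(nQ-\sum_{i=1}^nX_iX_i^*\Big)\Big)\,\le\,d\,e^{12\eps\theta n}.
\]
Markov's inequality then gives the proposition.

\smallskip\noindent\emph{Step 2: The minimizer.}
Fix $Z$ and a minimizer $M$. From now on $f_y$ refers to this $M$. Put
\[
\Gamma=\theta\,(Z+M+T(M)),\qquad W=\frac{e^\Gamma}{\tr e^\Gamma},\qquad w(x)=x^*Wx,
\]
and split $W=W_0+W_1$ with
\[
W_0\,=\,\IE\big[w(Y)\,f_Yf_Y^*\big]\,\ge\,0 .
\]
By dominated convergence, the derivative of the minimized function at $M$ in direction $N$ equals
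\[
\theta\,\Psi(Z)\Big(\tr(WN)-\IE\big[w(Y)\,f_Y^*Nf_Y\big]\Big)\,=\,\theta\,\Psi(Z)\tr(W_1N).
\]
It is non-negative for all $N\ge0$, so $W_1\ge0$. It is also non-negative for $N=\eps\omega I-M$. The product of two positive semidefinite matrices vanishes if its trace is not positive. Hence
\begin{equation}\label{eq:kkt}
0\le W_0,W_1\le W\qquad\text{and}\qquad MW_1=W_1M=\eps\omega\,W_1 .
\end{equation}
We have $\IE\,w(X)\le\tr W=1$ and $\IE[w(X)\|f_X\|^2]=\tr W_0\le1$. By the Cauchy--Schwarz inequality, also $\IE[w(X)\|f_X\|]\le1$.

Let
\[
\ell(x)\,=\,1-\frac1{1+x^*M^{-1}x}\,\le\,\min\{1,\ x^*M^{-1}x\}.
\]
For $\|x\|^2\le K$ we distinguish two cases. If $\|f_x\|^2=1/\eps$, then trivially
\[
\ell(x)\le\eps\|f_x\|^2\qquad\text{and}\qquad x^*W_1x\le\eps\,w(x)\|f_x\|^2 .
\]
Otherwise $f_x$ is an interior maximizer, so that $Mf_x=\omega x$. In this case, using \eqref{eq:kkt},
\[
\ell(x)\le\frac{x^*f_x}{\omega}\le\eps\|f_x\|\qquad\text{and}\qquad x^*W_1x=\eps^2f_x^*W_1f_x\le\eps .
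\]
Adding the bounds for the two cases, we find
\begin{equation}\label{eq:losses}
\IE\big[w(X)\ell(X)\big]\le2\eps\qquad\text{and}\qquad\tr(QW_1)\le\IE\big[X^*W_1X\big]\le2\eps .
\end{equation}

\smallskip\noindent\emph{Step 3: One more sample.}
Define
\[
g(x,y)\,=\,(1-\ell(x))\,\min\big\{|x^*f_y|^2,\ \kappa\|f_y\|^2\big\},\qquad J(x)\,=\,\IE\big[g(x,Y)\,YY^*\big].
\]
Since $0\le g\le\kappa/\eps$, we have $0\le\theta J(x)\le\eps I$. By \eqref{eq:gain},
\[
T(M+xx^*)\,\le\,T(M)-J(x).
\]
For fixed $y$, assumption \eqref{eq:trunc} gives
\[
\IE\,g(X,y)\,\ge\,f_y^*Qf_y-\IE\big[\ell(X)\,|X^*f_y|^2\big].
\]
Multiply by $w(y)$ and integrate with respect to the law of $Y$. With \eqref{eq:kkt} and \eqref{eq:losses}, this yields
\begin{equation}\label{eq:drift}
\IE\tr\big(WJ(X)\big)\,\ge\,\tr(QW_0)-\IE\big[\ell(X)\,X^*W_0X\big]\,\ge\,\tr(QW)-4\eps .
\end{equation}

Put $U(x)=\theta(Q-J(x))$. We insert the admissible matrix $M+xx^*$ in the definition of $\Psi(Z+Q-xx^*)$. The two terms $xx^*$ cancel, and the Golden--Thompson inequality gives
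\[
\Psi(Z+Q-xx^*)\,\le\,\tr e^{\Gamma+U(x)}\,\le\,\Psi(Z)\,\tr\big(We^{U(x)}\big).
\]
As $\|U\|\le2\theta+\eps\le1$, we have $e^U\le I+U+U^2$. Moreover,
\[
U^2\,\le\,2\theta^2(Q^2+J^2)\,\le\,4\eps\theta I+2\eps\theta J .
\]
Together with \eqref{eq:drift} and $\tr(QW)\le1$, this shows
\begin{align*}
\IE\tr\big(We^{U(X)}\big)\,&\le\,1+4\eps\theta+\theta\tr(QW)-\theta(1-2\eps)\big(\tr(QW)-4\eps\big)\\
&\le\,1+10\eps\theta ,
\end{align*}
and \eqref{eq:step} follows.
\end{proof}

\begin{proof}[{\bf Proof of Claim 1}]
Put $\tau=\Delta(K,h)$ and $\eta=\eps/20$. We take $C_0$ so large that the assumption implies $n\ge K/\eta^2$ and $\eta^3hn\ge\ln(12n^3/\delta^2)$. Replacing $X$ by $X\mathbf 1_{\{\|X\|^2\le K\}}$ leaves $\tau$ unchanged and can only increase $\Delta_n$. So we assume $\|X\|^2\le K$. Then $\Sigma=\IE XX^*$ has trace at most $K$.

Round the spectrum of $Q$ down to multiples of $1/n$ and subtract $\tau I$. The resulting operator $R$ has a spectrum of at most $2n+1$ points, and
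\[
\|R\|\le2,\qquad R\,\le\,Q-\tau I\,\le\,R+\tfrac1nI .
\]
For a unit vector $f$, the set $S=\{|\ip fX|^2>1/h\}$ has probability at most $h$ by Markov's inequality. The definition of $\tau$ now gives
\begin{equation}\label{eq:R}
\IE\min\big\{|\ip fX|^2,\ 1/h\big\}\,\ge\,\ip{Qf}f-\tau\,\ge\,\ip{Rf}f .
\end{equation}
In particular $R\le\Sigma$.

It remains to reduce the dimension. Let $\beta=\delta K/(2n^2)$. At most $2n^2/\delta$ eigenvalues of $\Sigma$ exceed $\beta$. Let $V$ be spanned by the images of the corresponding eigenvectors under the eigenprojections of $R$. Then $V$ contains these eigenvectors, and $d=\dim V\le6n^3/\delta$. The orthogonal projection $P$ onto $V$ commutes with $R$. With $P^\perp=I-P$, the operator $P^\perp\Sigma P^\perp$ has norm at most $\beta$ and trace at most $K$.

Write $[f]^2=\frac1n\sum_i|\ip f{X_i}|^2$. By \eqref{eq:R}, Proposition~\ref{prop} applies to $PX$ and $R|_V$, with $\kappa=1/h$ and with $\eta$ in place of $\eps$. So, with probability at least $1-\delta/2$,
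\begin{equation}\label{eq:V}
[Pf]^2\,\ge\,\ip{RPf}{Pf}-13\eta\qquad\text{for all }\|f\|\le1 .
\end{equation}
Next consider the Gram matrix of the vectors $P^\perp X_i/\sqrt n$. Its diagonal entries are at most $K/n$. The expected squared Hilbert--Schmidt norm of its off-diagonal part is at most
\[
\tr\big((P^\perp\Sigma P^\perp)^2\big)\,\le\,\beta K\,=\,\frac\delta2\Big(\frac Kn\Big)^2 .
\]
Hence its norm is at most $2K/n\le2\eta^2$ with probability at least $1-\delta/2$. In that case $[P^\perp f]\le\sqrt2\,\eta$ for all $\|f\|\le1$.

Assume that both events occur, let $\|f\|\le1$, and let $q\le1$ be the right-hand side of \eqref{eq:V}. If $q>0$, then $[f]\ge\sqrt q-\sqrt2\,\eta$. So $[f]^2\ge q-3\eta$ in any case. On the other hand, $\ip{RP^\perp f}{P^\perp f}\le\beta\le\eta$, and thus
\[
\ip{Qf}f\,\le\,\tau+\frac1n+\ip{RPf}{Pf}+\ip{RP^\perp f}{P^\perp f}\,\le\,\tau+q+15\eta .
\]
We conclude that $\Delta_n\le\tau+18\eta\le\tau+\eps$.
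\end{proof}

\begin{proof}[{\bf Proof of Claim 2}]
Choose $S$ with $\nu(S)\le h$ and $v$ with $\|v\|\le1$ such that
\[
\ip{Qv}v-p\,\ge\,\Delta(K,h)-\frac\eps{100},\qquad\text{where}\quad p=\int_{\{\|X\|^2\le K\}\setminus S}|\ip vX|^2\,d\nu\le1 .
\]
The sample misses $S$ with probability at least $(1-h)^n\ge e^{-2hn}$. Let $\IP'$ and $\IE'$ refer to conditioning on this event. The $X_i$ are still i.i.d., and $\IE'|\ip f{X_i}|^2\le2\|f\|^2$ for all $f$.

We correct $v$ so that the long sample vectors hardly see it. If $\|X_i\|^2>K$, let $u_i$ be the orthogonal projection of $v$ onto the span of $X_i$. Otherwise let $u_i=0$. Then $\IE'\|u_i\|^2\le2/K$, and $\|\IE'u_i\|\le2/K$ by the Cauchy--Schwarz inequality. With $\xi=\eps/50$, every set $\mathcal I\subset\{1,\dots,n\}$ therefore satisfies
\[
\IE'\Big\|\sum_{i\in\mathcal I}u_i\Big\|^2\,\le\,\frac{2n}K+\Big(\frac{2n}K\Big)^2\,\le\,\frac{4n}{K}\,\le\,\xi^2 .
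\]
Put $u=\sum_{i\le n}u_i$ and $f=v-u$. Then
\[
\ip f{X_i}\,=\,\mathbf 1_{\{\|X_i\|^2\le K\}}\ip v{X_i}-\Big\langle\sum_{j\ne i}u_j,\ X_i\Big\rangle .
\]
The first term has second moment at most $p/(1-h)\le p+2h\le2$. By independence, the second term has second moment at most $2\xi^2$. Hence
\[
\IE'|\ip f{X_i}|^2\,\le\,p+2h+4\xi+2\xi^2 .
\]
Next, $\ip{Qf}f\ge\ip{Qv}v-2\|u\|-\|u\|^2$, while
\[
\ip{Qf}f-\frac1n\sum_{i=1}^n|\ip f{X_i}|^2\,\le\,\Delta_n\|f\|^2\,\le\,\Delta_n+2\|u\|+\|u\|^2 .
\]
Taking expectations, we obtain
\[
\IE'\Delta_n\,\ge\,\Delta(K,h)-\frac\eps{100}-2h-8\xi-4\xi^2\,\ge\,\Delta(K,h)-\frac\eps2 .
\]
Since $0\le\Delta_n\le1$, this implies $\IP'\big(\Delta_n\ge\Delta(K,h)-\eps\big)\ge\eps/2$. This proves Claim~2 and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:error}}]
Expanding in the basis $(b_j)$, we get
\[
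\chi\,=\,\sum_{j\ge0}\frac{|b_{j+1}|^2}{1+r^2/a_j^2}\,\le\,\sum_{j<k}|b_{j+1}|^2+\frac1{r^2}\sum_{j\ge k}a_j^2|b_{j+1}|^2\,\le\,2k\varrho_k .
\]
So $D_{2k}=D$. Write $f\in H$ as $f=g+u$, where $g$ is the orthogonal projection onto $V_k$. Then $\|u\|_{L_2}\le r\|f\|_H$. For $\nu(S)\le h$, condition \eqref{eq:head} gives
\[
\gamma\|f\|_{L_2}^2\,\le\,\int_{D\setminus S}|g|^2\,d\mu+\|u\|_{L_2}^2\,\le\,2\int_{D\setminus S}|f|^2\,d\mu+3r^2\|f\|_H^2 .
\]
Thus $\alpha(2k,h)\ge\gamma/3$. By Theorem~\ref{thm:main}(a) with $\eps=\gamma/12$, we have $\alpha_n\ge\gamma/4$ with probability at least $1-\delta$. Now use \eqref{eq:error} and $r^2\le\frac2k\sum_{j\ge k/2}a_j^2$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:iff}}]
We have $\alpha(2k,h)=\alpha(\infty,h)$, and this is non-increasing in $h$. Theorem~\ref{thm:main}(a) with $K=2k$, $h=\gamma\ln(k)/k$, $\eps=\gamma/2$ and $\delta=k^{-c}$ shows that (i) implies (ii). Clearly, (ii) implies (iii) and (iv).

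Assume (iii). Apply Theorem~\ref{thm:main}(b) with $n=Lk$, $K=\infty$, $h=c\ln(k)/(4n)$ and $\eps=\gamma/2$. For large $k$ the probability in (b) exceeds $k^{-c}$. So the events in (b) and (iii) intersect, and $\alpha(\infty,h)\ge\gamma/2$. This gives (i).

Finally, assume translation invariance and (iv). Choose $m\in\IN$ so large that $\eps=\gamma/(2m)$ satisfies $(1-\gamma)^m<\eps^2/8$, and put $n=mLk$. Split the sample into $m$ batches of size $Lk$. If one batch satisfies \eqref{eq:alphan} with the constant $\gamma$, then $\alpha_n\ge\gamma/m$. Hence
\[
\IP(\alpha_n\ge2\eps)\,>\,1-\eps^2/8 .
\]
Let $h=\ln(k)/(8n)$ and $\alpha=\alpha(\infty,h)$, with $k$ so large that $h\le\eps/8$. It suffices to show that $\IP(\alpha_n\le\alpha+\eps)\ge\eps^2/8$, because then $\alpha\ge\eps$ and (i) follows. We may assume $\alpha+\eps<1$.

Choose $S$ with $s=\mu(S)\le h$ and $f\in H$ with $\|f\|_{L_2}=1$ and
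\[
\int_{D\setminus S}|f|^2\,d\mu+r^2\|f\|_H^2\,\le\,\alpha+\eps/4 .
\]
Call $z\in D$ \emph{bad} if the sample misses $S+z$ and $\|f(\cdot-z)\|_n^2+r^2\|f\|_H^2\le\alpha+\eps$. If a bad $z$ exists, then $\alpha_n\le\alpha+\eps$. Let $\zeta$ be the measure of the set of bad $z$.

The sample misses $S+z$ with probability $p=(1-s)^n$. Conditionally on this event, the mean of $\|f(\cdot-z)\|_n^2+r^2\|f\|_H^2$ is at most $(\alpha+\eps/4)/(1-h)\le\alpha+\eps/2$. Markov's inequality gives $\IE\zeta\ge p\eps/2$.

For the second moment, put $t(z)=\mu(S\cap(S+z))\le h$, so that $\int t\,d\mu=s^2\le h^2$. We have $1-2s+t\le(1-s)^2(1+4t)$, and $e^{4nt}\le1+(t/h)e^{4nh}$ by convexity. Therefore
\[
\IE\zeta^2\,\le\,\int_D(1-2s+t)^n\,d\mu\,\le\,p^2\int_De^{4nt}\,d\mu\,\le\,p^2\big(1+h\sqrt k\big)\,\le\,2p^2 .
\]
It follows that $\IP(\zeta>0)\ge(\IE\zeta)^2/\IE\zeta^2\ge\eps^2/8$.
\end{proof}

\end{document}
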